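\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Laplace envelopes]{Laplace envelopes for the Pearson IV and
betaized Meixner-Morris distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Devroye and Hill that the Pearson IV
and betaized Meixner-Morris distributions have exact, uniformly fast
generators. In each case, one rejection loop with a Laplace envelope covers
their whole parameter range. The expected number of iterations is below $3.73$
for the first law and below $9.73$ for the second. No approximation of the
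gamma function is used.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that independent observations come from the Meixner-Morris family, the
natural exponential family whose variance function is $1+\lambda^2$
(Morris, 1982). Inference about $\lambda$ brings in two more laws. The
conjugate prior, and hence the posterior, is a Pearson IV distribution. The law
of one observation given the total, which serves to check the model, is the
betaized Meixner-Morris distribution. Devroye and Hill (2025) showed that both
can be sampled exactly, in an expected time that is bounded uniformly in the
parameters.

This note proves their result again, in the same model of computation.
Independent uniform $[0,1]$ variates, real arithmetic and elementary functions
have unit cost. For the second law only, so does an evaluation of the density,
as in their Algorithms 4 and 5.

\begin{theorem}\leavevmode
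\begin{enumerate}
\item[(i)] For all $a>1/2$ and $s\in\RR$, Algorithm \ref{algP} returns a random
variate with the Pearson IV density \eqref{pearson}. It does not use the
normalization constant, and its expected number of iterations is at most
$4\sqrt{e/\pi}<3.73$.
\item[(ii)] For all $a,b\ge1$ and $s\in\RR$, Algorithm \ref{algM} returns a
random variate with the betaized Meixner-Morris density \eqref{bmm}. Its
expected number of iterations is $2e^{e/(e-1)}<9.73$.
\end{enumerate}
In both algorithms, the set-up and each iteration take constant time.
\end{theorem}

Both parts use the textbook rejection method (Devroye, 1986) in the following
form. Let $h$ be a positive function with $h(t)\le e^{c-\tau|t|}$ on $\RR$,
where $\tau>0$. Draw independently a random sign $S$, a standard exponential
$E$ and a uniform $[0,1]$ variate $U$. Put $T=SE/\tau$, and repeat until
$Ue^{c-E}\le h(T)$. One iteration accepts a point of a Borel set $B$ with
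probability
\[
\int_B \frac{\tau}{2}\,e^{-\tau|t|}\,\frac{h(t)}{e^{c-\tau|t|}}\,dt
=\frac{\tau}{2e^{c}}\int_B h .
\]
So the accepted $T$ has density proportional to $h$, and the expected number of
iterations is
\begin{equation}\label{cost}
\frac{2e^{c}}{\tau\int h}.
\end{equation}

Part (i) is proved in Sections \ref{secP} and \ref{secL}, and part (ii) in
Sections \ref{secG} to \ref{secM}.

\section{The Pearson IV distribution}\label{secP}

For $a>1/2$ and $s\in\RR$, let $P_{a,s}$ be a random variable with density
\begin{equation}\label{pearson}
\frac{\gamma\,e^{s\arctan x}}{(1+x^2)^a},\qquad x\in\RR,
\end{equation}
where the normalization constant $\gamma$ involves the complex gamma function.

Earlier generators start from $\arctan P_{a,s}$, whose density is log-concave
when $a\ge1$ (Devroye, 1986, p.~308; Heinrich, 2004). In that range, Devroye
and Hill (2025) remove the need for $\gamma$ by means of the gamma function
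inequalities of Boyd (1994) and Batir (2008). For $a<1$, they symmetrize and
reject from a gamma law if $|s|\ge1$, and reject from a Student-t law if $|s|$
is small. Their later paper (Devroye and Hill, 2026) offers further options,
including a bound derived from a trigamma formula for the variance, but it
still divides the parameter space into the same three regions.

The division disappears if $\arctan$ is replaced by $\arsinh$. Set
$\nu=2a-1>0$. The substitution $x=\sinh y$ shows that $\arsinh P_{a,s}$ has
density proportional to
\[
g(y)=\frac{e^{s\arctan(\sinh y)}}{\cosh^{\nu}y},
\qquad\text{and}\qquad
(\log g)'(y)=\frac{s-\nu\sinh y}{\cosh y}.
\]
The mode is thus $m=\arsinh(s/\nu)$. Define $h$ and $\phi$ by
\begin{equation}\label{defh}
h(t)=\frac{g(m+t)}{g(m)}=e^{-\nu\phi(t)} .
\end{equation}
Then $\phi(0)=0$. Since $\sinh m=\sinh(m+t)\cosh t-\cosh(m+t)\sinh t$, we have
\begin{equation}\label{key}
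\phi'(t)=\frac{\sinh(m+t)-\sinh m}{\cosh(m+t)}
=\sinh t-(\cosh t-1)\tanh(m+t).
\end{equation}
The parameters now appear only inside a hyperbolic tangent, which lies between
$-1$ and $1$. This is the reason why a single envelope suffices.

\section{Rejection from the Laplace distribution}\label{secL}

\begin{lemma}\label{lemP}
Let $h$ be as in \eqref{defh}, and let $\tau=\min(\nu,\sqrt{\nu/2})$. For all
$\nu>0$ and $s\in\RR$,
\[
h(t)\le e^{1/2-\tau|t|}\quad(t\in\RR),
\qquad\text{and}\qquad
\int h\ge\frac{\sqrt\pi}{2\tau}.
\]
\end{lemma}

\begin{proof}
Let $u\ge0$. By \eqref{key} and $|\tanh|\le1$, both $\phi'(u)$ and $-\phi'(-u)$
are at least $\sinh u-(\cosh u-1)=1-e^{-u}$. Integration gives
\begin{equation}\label{loggamma}
\phi(\pm u)\ge u-1+e^{-u}.
\end{equation}
Put $p=\tau/\nu\in(0,1]$. Two applications of $e^z\ge1+z$ show that
\[
e^{-u}\ge(1-p)\,e^{p-u}\ge(1-p)(1+p-u)=1-u+pu-p^2 .
\]
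Hence $\nu\phi(\pm u)\ge\tau u-\tau^2/\nu\ge\tau u-1/2$, which is the first
claim.

Changing the sign of $s$ replaces $h(t)$ by $h(-t)$, so for the second claim we
may take $m\ge0$. For $t\ge0$, we then have $\tanh(m+t)\ge\tanh t$, and
\eqref{key} yields
\[
\phi'(t)\le\sinh t-(\cosh t-1)\tanh t=\tanh t\le\min(1,t).
\]
Thus $h(t)\ge e^{-\nu t}$ and $h(t)\ge e^{-\nu t^2/2}$ for $t\ge0$, so that
\[
\int h\ge\max\left(\frac1\nu,\sqrt{\frac{\pi}{2\nu}}\right)
\ge\frac{\sqrt\pi}{2}\max\left(\frac1\nu,\sqrt{\frac2\nu}\right)
=\frac{\sqrt\pi}{2\tau}. \qedhere
\]
\end{proof}

By Lemma \ref{lemP}, the rejection method applies with $c=1/2$, and
\eqref{cost} is at most $4\sqrt{e/\pi}$. For the accepted $T$, the variate
$X=\sinh(m+T)$ is distributed as $P_{a,s}$. Algorithm \ref{algP} is this
procedure, with $\log h(T)$ written in terms of $X$. This proves part (i).

\begin{algorithm}[H]
\caption{Pearson IV generator, all $a>1/2$ and $s\in\RR$}\label{algP}
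\begin{algorithmic}[1]
\State $\nu\gets2a-1$, \ $\beta\gets s/\nu$, \ $m\gets\arsinh\beta$, \
$\tau\gets\min(\nu,\sqrt{\nu/2})$
\Repeat
\State draw a random sign $S$, an exponential $E$ and a uniform $U$
\State $X\gets\sinh(m+SE/\tau)$
\Until{$\log U+\frac12-E\le s(\arctan X-\arctan\beta)
-\frac{\nu}{2}\log\frac{1+X^2}{1+\beta^2}$}
\State \textbf{return} $X$ \Comment{$X$ has density \eqref{pearson}}
\end{algorithmic}
\end{algorithm}

\begin{remark}
\textsc{the transformation.} The map $\arsinh$ is the variance-stabilizing
transformation for the variance function $1+\lambda^2$, and it underlies the
$S_U$ curves of Johnson (1949). Its role here is modelled on that of the
logarithm in the gamma generators of Xi, Tan and Liu (2013) and Devroye (2014).
Indeed, as $s\to\infty$, \eqref{key} gives $\phi(t)\to t-1+e^{-t}$, which
corresponds to $\log(\nu/G_\nu)$ for a gamma $(\nu)$ variate $G_\nu$. Unlike
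those generators, ours makes no use of log-concavity.
\end{remark}

\section{Log-concavity of the GHS distribution}\label{secG}

The generalized hyperbolic secant (\textsc{ghs}) law with parameter $\rho>0$
has density and characteristic function
\begin{equation}\label{ghs}
f_\rho(x)=\frac{2^{\rho-2}}{\pi\Gamma(\rho)}
\left|\Gamma\left(\frac{\rho+ix}{2}\right)\right|^2,
\qquad
\varphi_\rho(t)=\frac{1}{\cosh^{\rho}t}
\end{equation}
(Harkness and Harkness, 1968). The density is positive, continuous and bounded,
and all its moments are finite because $\varphi_\rho$ is smooth. The case
$\rho=1$ is the hyperbolic secant density $f_1(x)=1/(2\cosh(\pi x/2))$.

Devroye and Hill (2025) leave the log-concavity of $f_\rho$ undecided and work
with a log-concave Stirling approximation instead. In the range that is needed,
however, $f_\rho$ itself is log-concave. This is a restatement of a theorem of
Ahern and Rudin (1996), that $\re\,(\log\Gamma)''(z)>0$ for $\re z\ge1/2$. We
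include the short argument, which is not claimed as new.

\begin{lemma}\label{lemG}
For $\rho\ge1$, the density $f_\rho$ is log-concave.
\end{lemma}

\begin{proof}
The classical series $(\log\Gamma)''(z)=\sum_{n\ge0}(z+n)^{-2}$, valid for
$\re z>0$, gives
\[
w(\rho,x):=-(\log f_\rho)''(x)=2\re\sum_{n\ge0}\frac{1}{(\rho+ix+2n)^2}.
\]
As the real part of a holomorphic function of $\rho+ix$, the function $w$ is
harmonic for $\rho>0$. In the half-plane $\rho\ge1$, the $n$-th term has
modulus at most $(2n+1)^{-2}$, so by dominated convergence, $w\to0$ as
$|\rho+ix|\to\infty$ there. On the boundary, the formula for $f_1$ gives
$w(1,x)=\pi^2/(4\cosh^2(\pi x/2))>0$. The minimum principle, applied to larger
and larger half-discs, shows that $w\ge0$ for $\rho\ge1$.
\end{proof}

\section{Log-concavity without access to the mode}

The universal envelope of Devroye (1984) is centered at the mode, for which we
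have no formula in our application. We center ours at the mean. Using moments
in place of the mode is an established idea; see Devroye (1986, 2012). The
proof below joins two known steps. The first is a standard derivation of the
inequality $\sup f\le e f(\mu)$ of Fradelizi (1997), and the second is the
chord argument of Devroye (1984).

\begin{lemma}\label{lemL}
Let $f$ be a positive log-concave density on $\RR$ with mean $\mu$, and let
$M=f(\mu)$. Then
\[
f(x)\le M\exp\left(\frac{e}{e-1}-M|x-\mu|\right),\qquad x\in\RR.
\]
\end{lemma}

\begin{proof}
Fix $x$ and write $f(x)=Me^{-u}$. For $0<\theta<1$ and $y\in\RR$,
\begin{equation}\label{lc}
f(\theta x+(1-\theta)y)\ge f(x)^\theta f(y)^{1-\theta}.
\end{equation}
First integrate \eqref{lc} over $y$. If $X$ has density $f$, then Jensen's
inequality for the convex function $f^{-\theta}$ gives
\[
\frac{1}{1-\theta}\ge f(x)^\theta\,\EXP\{f(X)^{-\theta}\}
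\ge f(x)^\theta M^{-\theta}=e^{-\theta u}.
\]
So $u\ge\theta^{-1}\log(1-\theta)$, and letting $\theta\downarrow0$ shows that
$u\ge-1$.

Next take $y=\mu$ in \eqref{lc} and integrate over $\theta$. The mass of $f$
between $\mu$ and $x$ is at most one, so
\[
1\ge M|x-\mu|\int_0^1e^{-\theta u}\,d\theta=M|x-\mu|\,\frac{1-e^{-u}}{u},
\]
where quotients are extended by continuity at $u=0$. Therefore
\[
M|x-\mu|\le\frac{u}{1-e^{-u}}=u+\frac{u}{e^u-1}\le u+\frac{e}{e-1},
\]
because $u/(e^u-1)=1/\int_0^1e^{\theta u}\,d\theta$ is decreasing in $u$, and
$u\ge-1$.
\end{proof}

\section{The betaized Meixner-Morris distribution}\label{secM}

For $a,b\ge1$ and $s\in\RR$, the betaized Meixner-Morris density is
\begin{equation}\label{bmm}
f(x)=\frac{f_a(x)f_b(s-x)}{f_{a+b}(s)},\qquad x\in\RR.
\end{equation}
Its mean is known, and is quickly recovered from \eqref{ghs}. We have
$\varphi_a\varphi_b=\varphi_{a+b}$ and
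$\varphi_a'\varphi_b=\frac{a}{a+b}\varphi_{a+b}'$. By the uniqueness of Fourier
transforms,
\[
\int f_a(x)f_b(s-x)\,dx=f_{a+b}(s),
\qquad
\int xf_a(x)f_b(s-x)\,dx=\frac{as}{a+b}\,f_{a+b}(s).
\]
These identities hold for every $s$, since all four expressions are continuous
in $s$. Thus $f$ is a positive density with mean $\mu=as/(a+b)$.

By Lemma \ref{lemG}, $f$ is a product of log-concave functions, so Lemma
\ref{lemL} applies to it. With $M=f(\mu)$, we can therefore run the rejection
method with $h(t)=f(\mu+t)/M$, $\tau=M$ and $c=e/(e-1)$, which is Algorithm
\ref{algM}. As $\tau\int h=1$, the expected number of iterations \eqref{cost}
is exactly $2e^{e/(e-1)}=9.729\ldots$. This proves part (ii).

\begin{algorithm}[H]
\caption{Betaized Meixner-Morris generator, all $a,b\ge1$ and $s\in\RR$}
\label{algM}
\begin{algorithmic}[1]
\State $\mu\gets as/(a+b)$, \ $M\gets f(\mu)$, \ $c\gets e/(e-1)$
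\Repeat
\State draw a random sign $S$, an exponential $E$ and a uniform $U$
\State $X\gets\mu+SE/M$
\Until{$UMe^{c-E}\le f(X)$}
\State \textbf{return} $X$ \Comment{$X$ has density \eqref{bmm}}
\end{algorithmic}
\end{algorithm}

\begin{remark}
\textsc{the earlier envelopes.} Devroye and Hill (2025) control the error of
their approximation by Boyd's inequality and transfer the mean and variance of
$f$ to the approximating density. They then locate its mode by the inequality
of Johnson and Rogers (1951), and bound its height from both sides in terms of
the variance. None of these steps is needed above, and neither is the variance.
For the better of their two generators, the expected number of iterations tends
to $14.07\ldots$ as $a,b\to\infty$.
\end{remark}

\begin{remark}
\textsc{the sampling model.} The Meixner-Morris density
$(1+\lambda^2)^{-\rho/2}e^{x\arctan\lambda}f_\rho(x)$ has mean $\rho\lambda$
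(Morris, 1982) and is log-concave for $\rho\ge1$ by Lemma \ref{lemG}. With this
density as $f$ and $\mu=\rho\lambda$, Algorithm \ref{algM} also generates the
observations themselves.
\end{remark}

\section{Conclusion}

Each of the two families can be sampled by rejection from one Laplace density.
For the Pearson IV law, both the envelope and its cost follow from identity
\eqref{key}, with no division into parameter regions, no auxiliary gamma or
Student-t generator, and no gamma function inequality. For the betaized
Meixner-Morris law with $a,b\ge1$, the density is exactly log-concave, and its
value at the mean determines the envelope. As in Devroye and Hill (2025), the
case $\min(a,b)<1$ of that law is not treated.

\end{document}
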